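# The minimal width of phase-equivariant complex-valued neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complex-valued neural network without biases, whose activation function commutes with rotations, commutes with global phase shifts of its input. We determine how wide such networks of arbitrary depth must be to approximate all continuous maps $\mathbb C^n\to\mathbb C^m$ with this symmetry, uniformly on compact sets. For a class of activation functions that contains the modReLU, the amplitude tanh and the Kerr nonlinearity, the answer is exactly $\min\{n+m,\max\{2n,m\}\}$, for all $n$ and $m$. No continuous phase-equivariant activation function saves more than one neuron per layer. One additional neuron suffices for every non-linear one that has a non-vanishing derivative at the origin. We also give an equivariant map that needs width $2n$ without biases, although width $n+3$ suffices with them.

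## 1 Introduction

Call a map $f:\mathbb C^n\to\mathbb C^m$ *phase-equivariant*, or simply *equivariant*, if $f(\lambda z)=\lambda f(z)$ whenever $|\lambda|=1$. Let $E(\mathbb C^n;\mathbb C^m)$ be the space of continuous equivariant maps. For $\varrho\in E(\mathbb C;\mathbb C)$, let $\mathcal{BF}^\varrho_{n,m,W}$ be the set of *bias-free networks*
$$V_L\circ\varrho^{\times W}\circ\dots\circ V_1\circ\varrho^{\times W}\circ V_0:\ \mathbb C^n\to\mathbb C^m .\tag{1.1}$$
Here the depth $L\ge1$ is arbitrary, the maps $V_j$ are $\mathbb C$-linear, and $\varrho^{\times W}$ applies $\varrho$ to each of $W$ coordinates. These networks are equivariant. We call the class *equivariantly universal* if it is dense in $E(\mathbb C^n;\mathbb C^m)$ for locally uniform convergence. We prove the following.

**Theorem 1.1.** *Let $\varrho\in E(\mathbb C;\mathbb C)$ be such that $|\varrho(z)|$ is a non-decreasing function of $|z|$. Assume that there are $a,b\in\mathbb C\setminus\{0\}$ and $s\in[-1,\infty)\setminus\{0\}$ with*
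$$\varrho(z)=az+bz|z|^s+o(|z|^{s+1})\qquad\text{as }|z|^s\to0 .\tag{1.2}$$
*Then $\mathcal{BF}^\varrho_{n,m,W}$ is equivariantly universal if and only if*
$$W\ \ge\ w(n,m):=\min\{n+m,\max\{2n,m\}\}=\begin{cases}n+m&\text{if }m\le n,\\ 2n&\text{if }n\le m\le 2n,\\ m&\text{if }m\ge 2n.\end{cases}$$

Condition (1.2) is an expansion at the origin if $s>0$ and at infinity if $s<0$.

### 1.1 Phase-equivariant networks

Geuchen, Jahn and Matt [8] characterize, under a mild regularity assumption, the activation functions for which deep narrow complex-valued neural networks (CVNNs) are universal. Among the reasons for using CVNNs, they name activation functions that preserve the phase. However, a bias in general destroys the phase symmetry of the whole network. This matters when the global phase of a signal is arbitrary, as it is for an optical field.

It is therefore natural to ask whether narrow CVNNs remain universal when they are required to respect the symmetry, and at which width. The constructions in [8] do not answer this, since they use biases to localize $\varrho$ at a suitable point.

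Theorem 1.1 applies, for instance, to the following activation functions:

- the modReLU $\max\{|z|-\theta,0\}\,z/|z|$ with a fixed threshold $\theta>0$ [4], where $s=-1$;
- $z/(1+|z|)$, where $s=1$;
- $\tanh(|z|)\,z/|z|$, where $s=2$;
- the Kerr nonlinearity $ze^{i|z|^2}$, where $s=2$.

### 1.2 Related work

Voigtlaender [16] characterized universality of CVNNs of fixed depth. For arbitrary depth, [8] gives sufficient widths between $n+m+1$ and $2n+2m+5$, with $2n+2m+1$ for the modReLU. All these networks have biases.

For real networks with biases, width $n+m$ suffices for the ReLU [9], and width $n+m+2$ for a large class of activation functions [13]. Hwang [11] reduced the problem to lifting maps to embeddings and obtained the bound $\max\{2n+1,m\}$ for leaky ReLUs. Lower bounds for monotone activation functions exploit that the hidden layers are nearly injective, an idea of Johnson [12].

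The lower bound closest to ours is due to Chu and Weinkove [6]. They show that width $n+\min\{n,m\}$ is necessary for monotone activation functions when $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^n$, that is, for $n\in\{2,3,4,7,8\}$. They note that the minimal width is unknown for most pairs $(n,m)$. Like their argument, ours uses odd homotopies of difference maps.

Universality under symmetry constraints is studied in [17] without a bound on the width, and in [14] for permutation groups and $L^p$ norms. The narrow networks in [7] use rotation-equivariant activation functions, but these act on a whole layer and are combined with biases. We know of no earlier result on the minimal width of phase-equivariant networks.

Our upper bound borrows three ideas. Lifting to an embedding follows [11]. Generating flows through Lie brackets is standard in control theory; see [1] for its use in deep learning. Decomposing divergence-free fields into shears, and deforming an embedding to its linear part, come from Andersén–Lempert theory [2, 3].

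### 1.3 Contribution

The table summarizes our bounds for $\varrho\in E(\mathbb C;\mathbb C)$. Its first and third rows together give Theorem 1.1.

| Assumption on $\varrho$ | Minimal width | Reference |
|---|---|---|
| expansion (1.2) | $\le w(n,m)$ | Theorem 4.3(i) |
| not linear, non-vanishing derivative at $0$ | $\le w(n,m)+1$ | Theorem 4.3(ii) |
| non-decreasing modulus | $\ge w(n,m)$ | Theorem 5.2 |
| none | $\ge w(n,m)-1$ | Theorem 5.2 |

At width $w(n,m)$, no neuron is left over for computations. Moreover, the only points that can be magnified without a bias are $0$ and $\infty$, and at $\infty$ the modReLU yields only the discontinuous function $z/|z|$.

To overcome this, we average shears over the unitary group. This produces smooth vector fields that are tangent to the spheres about the origin, so that their flows can be controlled near the singularity. Lie brackets multiply the radial profiles of these fields, and a degeneration then gives all divergence-free equivariant polynomial fields. The resulting flows realize every equivariant embedding of a ball in positive codimension. Finally, the circle action saves one dimension in Whitney's general position argument, which replaces $2n+1$ by $2n$.

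The lower bounds follow from the Borsuk–Ulam theorem, applied to one explicit target map. The same map shows that omitting the biases can asymptotically double the width (Corollary 5.3). For non-monotone activation functions satisfying (1.2), we do not decide between $w(n,m)-1$ and $w(n,m)$. The smaller value can occur (Remark 5.4).

### 1.4 Organization of the paper

Section 2 fixes notation. Section 3 constructs shears and flows from networks. Section 4 proves that the stated widths are sufficient, and Section 5 that they are necessary. The appendix contains two computations.

## 2 Preliminaries

### 2.1 Equivariant maps and vector fields

We write $\langle z,\xi\rangle=\sum_j z_j\overline{\xi_j}$, with norm $\|\cdot\|$, standard basis $e_1,e_2,\dots$, and closed balls $B_R$ about $0$. *Linear* means $\mathbb C$-linear, and *smooth* means $C^\infty$ in the real variables. Closures refer to locally uniform convergence, for which composition is continuous [8, Appendix A].

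An equivariant map vanishes at $0$. Its real derivative at $0$, if it exists, commutes with multiplication by $i$ and is therefore linear. Convolution with a radial kernel preserves equivariance.

For vector fields $v,v'$ and a diffeomorphism $\Psi$, we put
$$[v,v']=Dv'\,v-Dv\,v',\qquad \Psi^*v=(D\Psi)^{-1}(v\circ\Psi),\qquad \operatorname{div}_{\mathbb C}v=\sum_j\frac{\partial v_j}{\partial z_j},$$
where $\partial/\partial z_j$ is the Wirtinger derivative. The ordinary divergence equals $2\operatorname{Re}\operatorname{div}_{\mathbb C}v$, and *divergence-free* refers to the ordinary divergence.

Let $\mathcal P_{p,q}$ be the space of polynomials on $\mathbb C^W$ that are homogeneous of degree $p$ in $z$ and of degree $q$ in $\bar z$. The equivariant polynomial vector fields are the finite sums of elements of the spaces $(\mathcal P_{k+1,k})^W$, $k\ge0$.

We use three facts from topology.

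- The image of a manifold under a smooth map into a Euclidean space of larger dimension is a null set [10, Chapter 3].
- The embeddings of a closed ball form an open set in the $C^1$ topology [10, Chapter 2].
- If a continuous odd map $S^{p-1}\to\mathbb R^q\setminus\{0\}$ exists, then $q\ge p$. This is the Borsuk–Ulam theorem [15].

### 2.2 Classes of networks

Throughout Sections 2.2 and 3, let $W\ge2$ and $\Omega=\mathbb C^W\setminus\{0\}$. For $s\in[-1,\infty)\setminus\{0\}$, put $\sigma_s(z)=z|z|^s$ and $\sigma_s(0)=0$. The next definition isolates what we need from the networks.

**Definition 2.1.** A closed set $\mathcal S\subseteq E(\mathbb C^W;\mathbb C^W)$ is *$s$-admissible* if the following hold.

1. It contains all linear maps and is closed under composition.
2. It contains maps $N_t$, $0<t\le1$, such that $(N_t-\mathrm{id})/t$ is bounded on bounded sets, uniformly in $t$, and converges to $\sigma_s(z_1)e_2$ as $t\to0$, locally uniformly on $\{z_1\ne0\}$.

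The closure of $\mathcal{BF}^\varrho_{W,W,W'}$ is closed under composition for every $W'$, because adjacent linear maps can be merged.

## 3 Building blocks and flows

### 3.1 Shears

We first produce an infinitesimal shear without a spare neuron.

**Proposition 3.1.** *If $\varrho\in E(\mathbb C;\mathbb C)$ satisfies (1.2), then $\mathcal S=\overline{\mathcal{BF}^\varrho_{W,W,W}}$ is $s$-admissible.*

*Proof.* For $h>0$ with $h^s\le1$, write
$$\varrho_h(z):=\frac{\varrho(hz)}{ah}=z+\frac ba\,h^s\tau_h(z),\qquad \tau_h(z):=\frac{\varrho(hz)-ahz}{bh^{s+1}} .$$
By (1.2), $\tau_h\to\sigma_s$ locally uniformly on $\mathbb C\setminus\{0\}$ as $h^s\to0$.

The functions $\tau_h$ are uniformly bounded on bounded sets. For $s>0$, this follows from $|\varrho(z)-az|\le C_R|z|^{s+1}$ on $B_R$. For $s<0$, it follows from $|\varrho(z)-az|\le C(1+|z|^{s+1})$ on $\mathbb C$ and $h^{s+1}\ge1$.

Hence $\varrho_h\to\mathrm{id}$ locally uniformly on $\mathbb C$. Thus $\mathcal S$ contains all linear maps and the maps $\varrho_h\times\mathrm{id}_{\mathbb C^{W-1}}$. Given $t$, choose $h$ with $h^s=t^2$ and let $G(z)=z+\frac{a}{bt}z_1e_2$. Then $N_t:=G\circ(\varrho_h\times\mathrm{id})\circ G^{-1}$ belongs to $\mathcal S$, and
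$$N_t(z)=z+t\,\tau_h(z_1)\Big(e_2+\frac{bt}{a}e_1\Big).\qquad\square$$

With a spare neuron, the second term in (1.2) is not needed.

**Proposition 3.2.** *Let $\varrho\in E(\mathbb C;\mathbb C)$ be non-linear and real differentiable at $0$ with non-vanishing derivative. Then $\mathcal S=\overline{\mathcal{BF}^\varrho_{W,W,W+1}}$ is $2$-admissible.*

*Proof.* We have $\varrho(z)=z\gamma_1(|z|)$, where $\gamma_1\in C([0,\infty);\mathbb C)$ is non-constant and $a:=\gamma_1(0)\ne0$. Put $\gamma_\alpha(r)=\gamma_1(\alpha r)$ for $\alpha>0$. Since $\varrho(hz)/(ah)\to z$ locally uniformly as $h\to0$, the set $\mathcal S$ contains all linear maps and all maps
$$z\mapsto z+z_1\gamma_\alpha(|z_1|)\,u,\qquad u\in\mathbb C^W.\tag{3.1}$$

Let $\mathcal Q$ be the set of $q\in C([0,\infty);\mathbb C)$ such that $z\mapsto z+\eta z_1q(|z_1|)e_2$ lies in $\mathcal S$ for all $\eta\in\mathbb C$. It is a closed linear space, it is invariant under dilations of the variable, and it contains $1$ and every $\gamma_\alpha$. It suffices to show that $r^2\in\mathcal Q$.

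For $q\in\mathcal Q$, the average $Mq(r):=2\int_0^1q(\lambda r)\lambda\,d\lambda$ lies in $\mathcal Q$ and satisfies $r(Mq)'=2(q-Mq)$. Hence $p(x):=x\,Mq(|x|)$ is of class $C^1$ on $\mathbb C$, with
$$\frac{\partial p}{\partial x}=q(|x|),\qquad \frac{\partial p}{\partial\bar x}=\frac{x}{\bar x}\,(q-Mq)(|x|).$$
The second expression tends to $0$ at the origin.

Apply first $z\mapsto z-\eta t^{-1}p(z_1)e_2$, then (3.1) with $u=t\zeta e_1$, and then $z\mapsto z+\eta t^{-1}p(z_1)e_2$. Letting $t\to0$ shows that
$$\zeta\gamma_\alpha q+\overline{\zeta\gamma_\alpha}\,(q-Mq)\in\mathcal Q\qquad\text{for all }\zeta\in\mathbb C.$$
Taking $\zeta=1$ and $\zeta=i$, we see that $\gamma_\alpha q$ and $\overline{\gamma_\alpha}(q-Mq)$ both lie in $\mathcal Q$. The iterates $M^jq$ converge locally uniformly to the constant $q(0)$. Telescoping therefore gives $\overline{\gamma_\alpha}(q-q(0))\in\mathcal Q$.

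Consequently, $\mathcal Q_0:=\{q\in\mathcal Q:q(0)=0\}$ is stable under multiplication by all $\gamma_\alpha$ and $\overline{\gamma_\alpha}$. These functions separate the points of $[0,\infty)$. Indeed, if they did not separate $r<r'$, then $\gamma_1(x)=\gamma_1((r/r')^jx)\to a$ for every $x$.

By the Stone–Weierstrass theorem, $\mathcal Q_0$ is a closed ideal of $C([0,\infty);\mathbb C)$. It contains the functions $\gamma_\alpha-a$, which have no common zero in $(0,\infty)$. So it contains all functions with compact support in $(0,\infty)$, and hence also $r^2$. $\square$

### 3.2 Vector fields generated by networks

For the rest of this section, fix an $s$-admissible set $\mathcal S$. Our vector fields may be singular at the origin, so we ask for first-order accuracy only on $\Omega$.

**Definition 3.3.** Let $\mathcal V$ be the set of continuous $v:\Omega\to\mathbb C^W$ with the following property. For each compact $K\subset\Omega$ and each $\varepsilon>0$, there are maps $F_t\in\mathcal S$ such that $F_t\to\mathrm{id}$ locally uniformly on all of $\mathbb C^W$ as $t\downarrow0$, and
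$$\sup_K\|F_t-\mathrm{id}-tv\|\le\varepsilon t\qquad\text{for all small }t>0 .$$

A vector field is *tangential* at $z$ if $\operatorname{Re}\langle v(z),z\rangle=0$.

**Lemma 3.4.**

1. *The set $\mathcal V$ is a convex cone, contains the linear fields, and is closed under locally uniform convergence on $\Omega$.*
2. *If $\Psi,\Psi^{-1}\in\mathcal S$ and $\Psi$ restricts to a diffeomorphism of $\Omega$, then $\Psi^*\mathcal V\subseteq\mathcal V$.*
3. *Let $(v_\tau)_{\tau\in[0,1]}$ be a smooth time-dependent field on $\Omega$ with all $v_\tau\in\mathcal V$. Suppose that it is tangential outside a fixed compact subset of $\Omega$. Then its time-one map, extended by $0\mapsto0$, lies in $\mathcal S$.*
4. *If $v,v'$ are smooth and tangential on $\Omega$ and $\pm v,\pm v'\in\mathcal V$, then $\pm[v,v']\in\mathcal V$.*

*Proof.* (1) Closedness is immediate from the definition. Positive multiples are obtained by rescaling $t$, and a linear field $A$ by $F_t=\mathrm{id}+tA$. For a sum, compose the two families, both chosen for a compact neighborhood of $K$ in $\Omega$.

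(2) Use $\Psi^{-1}\circ F_t\circ\Psi$, where $F_t$ is chosen for $\Psi(K)$.

(3) Take $\delta$ so small and $R$ so large that the compact set lies in $\{4\delta<\|z\|<R\}$. The flow preserves the norm outside this region. In particular, it exists globally and preserves $K:=\{2\delta\le\|z\|\le R\}$.

Suppose first that $v$ does not depend on time, and denote its flow by $\varphi^t$. Let $\Lambda$ be a Lipschitz constant of $v$ on $K':=\{\delta\le\|z\|\le R+\delta\}$. Choose $F_t$ for $K'$ and $\varepsilon=\delta e^{-\Lambda}/2$, and put $F=F_{1/N}$ with $N$ large. As long as $d_j:=\sup_K\|F^j-\varphi^{j/N}\|$ is at most $\delta$, we have
$$d_{j+1}\le(1+\Lambda/N)\,d_j+2\varepsilon/N .$$
By induction, $d_j\le2\varepsilon e^\Lambda=\delta$ for all $j\le N$.

Now let $\|z\|<2\delta$. For large $N$, the map $F$ moves the points of $B_{2\delta}$ by less than $\delta$. So the orbit of $z$ either stays in $B_{2\delta}$, or it first enters $K$ at a point of norm at most $3\delta$. From then on it is $\delta$-close to a trajectory of constant norm. In both cases $\|F^N(z)\|\le4\delta$.

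Hence $\|F^N-\varphi^1\|\le6\delta$ on $B_R$. As $\delta$ and $1/R$ may be arbitrarily small, $\varphi^1\in\mathcal S$.

In the time-dependent case, compose the time-$1/N$ maps of the frozen fields $v_{j/N}$. These compositions converge to the time-one map uniformly on $K$, and they preserve the norm on $B_{2\delta}$.

(4) By (3), the flow maps $\varphi^{\pm t}$ of $v$ lie in $\mathcal S$. Now apply (1) and (2) to $[v,v']=\lim_{t\downarrow0}((\varphi^t)^*v'-v')/t$, and likewise with $-v'$. $\square$

### 3.3 Volume-preserving flows

Let $\mathfrak{su}(W)$ be the space of traceless skew-Hermitian matrices, and put $c=1/(2W+s)$. For $A\in\mathfrak{su}(W)$ and a smooth function $\psi:(0,\infty)\to\mathbb R$, define
$$X_A(z)=Az,\qquad Y_A(z)=\frac{\langle Az,z\rangle}{\|z\|^2}\,z,\qquad T_{A,\psi}=\psi(\|z\|)X_A-c\,\|z\|\psi'(\|z\|)\,Y_A .$$
These fields are smooth and tangential on $\Omega$, because $\langle Az,z\rangle$ is purely imaginary.

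**Lemma 3.5.** *For every $A\in\mathfrak{su}(W)$, we have $T_{A,r^s}\in\mathcal V$.*

*Proof.* Let $\mu$ be the uniform probability measure on the unit sphere $\Sigma\subset\mathbb C^W$. For $\xi\in\Sigma$, the vector $u_\xi:=A\xi-\langle A\xi,\xi\rangle\xi$ is orthogonal to $\xi$. Put
$$g(z,\xi)=\sigma_s(\langle z,\xi\rangle)\,u_\xi,\qquad v(z)=\int_\Sigma g(z,\xi)\,d\mu(\xi).\tag{3.2}$$
By Lemma A.1, $v$ is a positive multiple of $T_{A,r^s}$. We show that $v\in\mathcal V$.

Choose a unitary $U_\xi$ with $U_\xi e_1=\xi$ and $\|u_\xi\|U_\xi e_2=u_\xi$. With $N_0:=\mathrm{id}$, let $N^\xi_t=U_\xi\circ N_{t\|u_\xi\|}\circ U_\xi^{-1}$. Then $(N_t^\xi-\mathrm{id})/t\to g(\cdot,\xi)$ locally uniformly off the hyperplane $\xi^\perp$.

Fix a compact $K\subset\Omega\cap B_R$ and $\varepsilon>0$. There is a constant $C$, independent of $\xi$ and $\varepsilon$, such that $\|g(\cdot,\xi)\|\le C$ and, for small $t$, $\|N_t^\xi-\mathrm{id}\|\le Ct$ on $B_{R+1}$. Choose $\delta>0$ with
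$$\mu\{\xi:|\langle z,\xi\rangle|<3\delta\}\le\varepsilon\qquad\text{for all }z\in K.$$
Partition $\Sigma$ into finitely many Borel sets $\Sigma_j\ni\xi_j$ of diameter at most $\delta/R$. By uniform continuity, we may take them so small that $\|g(z,\xi)-g(z,\xi_j)\|\le\varepsilon$ whenever $z\in K$, $\xi\in\Sigma_j$ and $|\langle z,\xi_j\rangle|\ge2\delta$.

Let $F_t$ be the composition of the maps $N^{\xi_j}_{t\mu(\Sigma_j)}$. Then $F_t\to\mathrm{id}$ locally uniformly on $\mathbb C^W$. For $z\in K$, all intermediate points stay within $Ct$ of $z$.

A factor with $|\langle z,\xi_j\rangle|\ge2\delta$ therefore contributes the displacement $t\mu(\Sigma_j)g(z,\xi_j)+o(t)$, uniformly in $z$. The sets $\Sigma_j$ that belong to the other factors have total measure at most $\varepsilon$. Hence
$$\sup_K\|F_t-\mathrm{id}-tv\|\le(1+2C)\varepsilon t+o(t).\qquad\square$$

**Lemma 3.6.** *We have $T_{A,\psi}\in\mathcal V$ for all $A\in\mathfrak{su}(W)$ and all smooth $\psi:(0,\infty)\to\mathbb R$.*

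*Proof.* Let $A,B\in\mathfrak{su}(W)$ and $C=BA-AB$. The function $\langle Bz,z\rangle/\|z\|^2$ is constant on punctured complex lines through $0$, and its derivative along $X_A$ is $\langle Cz,z\rangle/\|z\|^2$. This gives
$$[X_A,X_B]=X_C,\qquad [X_A,Y_B]=[Y_A,X_B]=Y_C,\qquad[Y_A,Y_B]=0 .$$
Functions of $\|z\|$ are constant along all these fields. By the product rule,
$$[T_{A,\psi},T_{B,\chi}]=T_{C,\psi\chi}.$$

Consider the set of all $\psi$ such that $T_{A,\psi}\in\mathcal V$ for every $A$. It is a real vector space, since $T_{A,-\psi}=T_{-A,\psi}$. It is an algebra by Lemma 3.4(4), since commutators span $\mathfrak{su}(W)$. It contains $1$ and $r^s$. As $s\neq0$, polynomials in $r^s$ approximate every smooth function in $C^1$ on compact subintervals of $(0,\infty)$. Lemma 3.4(1) completes the proof. $\square$

**Proposition 3.7.** *Let $(v_\tau)_{\tau\in[0,1]}$ be a smooth time-dependent vector field that is equivariant, divergence-free, and supported in a compact subset of $\Omega$. Then its time-one map lies in $\mathcal S$.*

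*Proof.* By Lemma 3.4(3), it suffices to show that $v_\tau\in\mathcal V$. Convolving $v_\tau$ with a narrow Gaussian and taking Taylor polynomials at $0$ approximates it locally uniformly by equivariant divergence-free polynomial fields. Their homogeneous parts are again divergence-free. So it suffices to treat divergence-free fields in $(\mathcal P_{k+1,k})^W$. For $k=0$ these are linear, so let $k\ge1$.

Let $G=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$. By Lemmas 3.4(2) and 3.6, $\mathcal V$ contains
$$G^*T_{A,r^{2k}}(z)=\|Gz\|^{2k}G^{-1}AGz-2kc\,\|Gz\|^{2k-2}\langle AGz,Gz\rangle z .\tag{3.3}$$

First take $Az=\varepsilon(z_1e_2-z_2e_1)$. As $\varepsilon\to0$, the field (3.3) tends to $|z_1|^{2k}z_1e_2$. By linear changes of coordinates, $\mathcal V$ contains $|\ell|^{2k}\ell\,u$ for every linear functional $\ell$ and every $u\in\ker\ell$. By Lemma A.2, $\mathcal V$ therefore contains the kernel $\mathcal K$ of $\operatorname{div}_{\mathbb C}$ on $(\mathcal P_{k+1,k})^W$.

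Next take $Az=\pm i(z_1e_1-z_2e_2)$. Then (3.3) tends to $\pm q_k$, where
$$q_k=i|z_1|^{2k}(z_1e_1-z_2e_2-2kc\,z),\qquad\operatorname{div}_{\mathbb C}q_k=ikc\,(s-2k)|z_1|^{2k}.$$
If $2k\ne s$, the field $i|z_1|^{2k}z_1e_1$ is a real multiple of $q_k$ modulo $\mathcal K$. Thus
$$\pm i|z_1|^{2k}z_1e_1\in\mathcal V.\tag{3.4}$$
This also holds if $2k=s$. Indeed, by the Stone–Weierstrass theorem, $x^k$ is a locally uniform limit on $[0,\infty)$ of real linear combinations of higher powers.

By (3.4) and linear changes of coordinates, $\mathcal V$ contains fields in $(\mathcal P_{k+1,k})^W$ with $\operatorname{div}_{\mathbb C}$ equal to $\pm i|\ell|^{2k}$, for every $\ell$. Now let $v\in(\mathcal P_{k+1,k})^W$ be divergence-free. Then $\operatorname{div}_{\mathbb C}v=ip$ with a real-valued $p\in\mathcal P_{k,k}$. By Lemma A.2, $p$ is a real linear combination of functions $|\ell|^{2k}$. Hence $v\in\mathcal V+\mathcal K\subseteq\mathcal V$. $\square$

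## 4 Proof of sufficiency

We first show that volume-preserving flows reach every equivariant embedding of positive codimension.

**Proposition 4.1.** *Let $W>n$, let $\mathcal S$ be $s$-admissible, and let $F:\mathbb C^n\to\mathbb C^W$ be a smooth equivariant injective immersion. For all $R,\varepsilon>0$, there are $\Psi\in\mathcal S$ and a linear map $V:\mathbb C^n\to\mathbb C^W$ with $\|\Psi\circ V-F\|\le\varepsilon$ on $B_R$.*

*Proof.* The map $V:=DF(0)$ is linear. Let $\chi$ be a smooth radial function with compact support that equals $1$ on $B_1$. The map $\chi(z/\delta)(F(z)-Vz)$ is equivariant and has $C^1$ norm $O(\delta)$. After subtracting it from $F$ for a small $\delta<R$, we may assume that $F$ embeds $B_{4R}$ and equals $V$ on $B_\delta$.

Put $F_t(z)=F(tz)/t$ and $t_0=\delta/R$. On $B_R$ we have $F_{t_0}=V$ and $F_1=F$. The set
$$\Gamma=\{(t,F_t(z)):0<t<2,\ \|z\|<2R\}$$
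is a submanifold of $\mathbb R\times\mathbb C^W$. It has real codimension $2(W-n)\ge2$ and is transverse to the slices of constant $t$.

The velocity $\partial_tF_t(z)$ vanishes for $\|z\|\le\delta/2$. Multiply it by a cutoff that equals $1$ on $[t_0,1]\times B_R$. This gives a smooth map $y:\Gamma\to\mathbb C^W$ whose support is compact and disjoint from $\mathbb R\times\{0\}$.

We claim that $y$ extends to a smooth field $v$ with compact support in $\mathbb R\times\Omega$ that is divergence-free in the space variables. By a partition of unity on $\Gamma$, we may assume that $y$ has compact support in $\Gamma\cap U$, where $U\subset\mathbb R\times\Omega$ is a small open set in which $\Gamma$ is closed. There are smooth real functions $g_1,g_2$ on $U$ that vanish on $\Gamma$ and whose spatial gradients are orthonormal along $\Gamma$.

Work in real coordinates $x_1,\dots,x_{2W}$. Write $y=y_1+y_2$, where $y_2$ is the component along $\nabla g_1$, so that $y_\alpha\perp\nabla g_\alpha$ for $\alpha=1,2$. Extend $y_1,y_2$ smoothly with compact support in $U$, and set
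$$Q=\sum_{\alpha=1}^2g_\alpha\big(y_\alpha(\nabla g_\alpha)^{\top}-(\nabla g_\alpha)y_\alpha^{\top}\big),\qquad v_j=\sum_k\frac{\partial Q_{jk}}{\partial x_k}.$$
Since $Q$ is antisymmetric, $v$ is divergence-free. On $\Gamma$, only the terms in which the factor $g_\alpha$ is differentiated survive, and they sum to $y_1+y_2$. This proves the claim.

Replace $v(t,z)$ by the average of $\lambda^{-1}v(t,\lambda z)$ over $|\lambda|=1$. The new field is equivariant, divergence-free and compactly supported in $\mathbb R\times\Omega$. Since $F_t$ is equivariant, we still have $v(t,F_t(z))=\partial_tF_t(z)$ on $[t_0,1]\times B_R$. The flow $\Psi$ from time $t_0$ to time $1$ thus satisfies $\Psi\circ V=F$ on $B_R$. By Proposition 3.7, $\Psi\in\mathcal S$. $\square$

**Lemma 4.2.** *Let $W\ge w(n,m)$, and let $\pi:\mathbb C^W\to\mathbb C^m$ be the projection onto the first $m$ coordinates. The maps $\pi\circ F$, where $F:\mathbb C^n\to\mathbb C^W$ is a smooth equivariant injective immersion, are dense in $E(\mathbb C^n;\mathbb C^m)$.*

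*Proof.* By mollification, it suffices to approximate a smooth equivariant $f$. If $W\ge n+m$, take $F(z)=(f(z),z,0)$.

Otherwise $W\ge\max\{2n,m\}$. Regard $f$ as a map into $\mathbb C^W$ by appending zeros. We show that $F=f+V$ is an injective immersion for almost every linear $V$, and hence for arbitrarily small ones. The space of linear maps has real dimension $d=2nW$. Consider
$$\Gamma_1=\{(x,y,V):x\ne y,\ V(x-y)=f(y)-f(x)\},$$
$$\Gamma_2=\{(x,\xi,V):\|\xi\|=1,\ V\xi=-Df(x)\xi\}.$$
In both sets, $V$ is subject to $2W$ independent real equations. So they are manifolds of dimensions $d+4n-2W$ and $d+4n-1-2W$, respectively.

The unit circle acts freely on $\Gamma_1$ by $(x,y,V)\mapsto(\lambda x,\lambda y,V)$, and the projection to $V$ factors through the quotient manifold. Both this quotient and $\Gamma_2$ have dimension $d+4n-1-2W<d$. Their projections to $V$ are therefore null sets. $\square$

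**Theorem 4.3.** *Let $n,m\in\mathbb N$ and $\varrho\in E(\mathbb C;\mathbb C)$.*

*(i) If $\varrho$ satisfies (1.2), then $\mathcal{BF}^\varrho_{n,m,W}$ is equivariantly universal for all $W\ge w(n,m)$.*

*(ii) If $\varrho$ is real differentiable at $0$ with non-vanishing derivative, then $\mathcal{BF}^\varrho_{n,m,w(n,m)+1}$ is equivariantly universal if and only if $\varrho$ is not linear.*

*Proof.* Let $W\ge w(n,m)$, so that $W>n$ and $W\ge2$. For every $s$-admissible $\mathcal S$, Proposition 4.1 and Lemma 4.2 show that the maps $\pi\circ\Psi\circ V$, with $\Psi\in\mathcal S$ and $V$ linear, are dense in $E(\mathbb C^n;\mathbb C^m)$. The maps $V$ and $\pi$ can be merged into the first and the last linear map of a network. Now (i) follows from Proposition 3.1, and the "if" part of (ii) from Proposition 3.2. If $\varrho$ is linear, then all networks are linear. $\square$

**Remark 4.4.** A continuous map $g:\mathbb C^n\to\mathbb C^m$ is the restriction to $z_0=1$ of the equivariant map $(z_0,z)\mapsto z_0\,g(\overline{z_0}z)$. Under (1.2), CVNNs of width $w(n+1,m)\le n+m+1$ are therefore universal in the sense of [8], even if only their first layer has a bias.

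## 5 Necessity of the width and of the assumptions

Let $\beta(r)=\max\{0,\min\{1,2-r\}\}$. For $1\le k\le n$, define the equivariant map
$$f_k:\mathbb C^n\to\mathbb C^k,\qquad f_k(z)=\beta(\|z\|)\,(z_1,\dots,z_k).$$

**Proposition 5.1.** *Let $\varrho\in E(\mathbb C;\mathbb C)$, and let $\Phi\in\mathcal{BF}^\varrho_{n,k,W}$ satisfy $\sup_{B_2}\|\Phi-f_k\|<\frac12$. Then $W\ge n+k-1$. If $|\varrho(z)|$ is non-decreasing in $|z|$, then $W\ge n+k$.*

*Proof.* *Step 1: reductions.* Write $\Phi=V_L\circ H$ as in (1.1). The strict inequality survives small perturbations, so we may assume that $V_1,\dots,V_{L-1}$ are invertible.

In the monotone case, we may also assume that $\varrho$ is injective. Indeed, $\varrho\not\equiv0$, so for each $\varepsilon>0$ there is $r>0$ with $0<|\varrho(r)|\le\varepsilon$. Replace $\varrho(z)$ by $z\varrho(r)/r$ for $|z|\le r$, and multiply the resulting function by $1+\varepsilon|z|$. This gives an equivariant function with strictly increasing modulus, which is therefore injective. These functions converge locally uniformly to $\varrho$ as $\varepsilon\to0$.

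*Step 2: the obstruction.* Identify $\mathbb C^k$ with $\mathbb C^k\times\{0\}\subseteq\mathbb C^n$. In the space of pairs $(x,y)\in\mathbb C^k\times\mathbb C^n$, consider
$$Z'=\{\|x\|\le1,\ \|y\|=2\},\qquad Z''=\{\|x\|=1,\ \|y\|\le2\},\qquad Z=Z'\cap Z''.$$
Suppose that $h':Z'\to\mathbb C^N\setminus\{0\}$ and $h'':Z''\to\mathbb C^N\setminus\{0\}$ are continuous and odd. Suppose also that their restrictions to $Z$ are homotopic through odd maps without zeros. Then
$$N\ge n+k.\tag{5.1}$$
To see this, use $h'$ on $Z'$, the homotopy on the part $1\le\|y\|\le2$ of $Z''$, and $h''(x,2y)$ on the rest of $Z''$. This defines an odd map without zeros on $Z'\cup Z''$, which is the unit sphere of a norm on $\mathbb C^{n+k}$. The Borsuk–Ulam theorem gives (5.1).

*Step 3: the outer layers.* For a map $G$ on $\mathbb C^n$, put $\Delta G(x,y)=G(x)-G(y)$. If $G$ is equivariant, then $\Delta G$ is odd. Since $\Delta f_k(x,y)=x$ on $Z$, we have
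$$\|\Delta\Phi(x,y)-x\|<1\qquad\text{on }Z.\tag{5.2}$$
In particular, $\Delta\Phi$ has no zero on $Z$.

The map $V_0$ is injective. Otherwise, a line through a unit vector $x$ in a direction of $\ker V_0$ would contain a point $y$ with $\|y\|=2$ and $\Phi(x)=\Phi(y)$. The map $V_L$ is surjective, since a unit vector $x$ orthogonal to its range would violate (5.2).

Let $J$ be a linear right inverse of $V_L$, and put $h''(x,y)=Jx$ on $Z''$. The straight-line homotopy from $\Delta H$ to $h''$ has no zero on $Z$. Indeed, by (5.2), its image under $V_L$ has distance less than $1$ from $x$.

*Step 4: the monotone case.* Here $H$ is injective, and $x\ne y$ on $Z'$. So $h'=\Delta H$ has no zero on $Z'$, and (5.1) gives $W\ge n+k$.

*Step 5: the general case.* The map $H$ arises from $V_0$ in finitely many steps $G\rightsquigarrow\tilde G$. Each step either applies an invertible matrix or applies $\varrho$ to a single coordinate. Since $\Phi$ factors through each of these maps $G$, no $\Delta G$ has a zero on $Z$.

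We claim that $(\Delta G,0)$ and $(\Delta\tilde G,0)$ are homotopic through odd maps $Z\to\mathbb C^{W+1}\setminus\{0\}$. For a matrix step, this holds because $GL_W(\mathbb C)$ is connected. For the other kind of step, write $\Delta G=(p,q)$ and $\Delta\tilde G=(p,\tilde q)$, where $q$ is the coordinate that changes. None of the straight-line homotopies
$$(p,q,0)\ \to\ (p,q,\tilde q)\ \to\ (p,\tilde q,\tilde q)\ \to\ (p,\tilde q,0)$$
has a zero, which proves the claim.

Thus $(\Delta V_0,0)$ is homotopic on $Z$ to $(h'',0)$, through odd maps without zeros. Since $\Delta V_0$ has no zero on $Z'$, (5.1) gives $W+1\ge n+k$. $\square$

**Theorem 5.2.** *Let $\varrho\in E(\mathbb C;\mathbb C)$, and let $\mathcal{BF}^\varrho_{n,m,W}$ be equivariantly universal. Then $W\ge w(n,m)-1$. If $|\varrho(z)|$ is non-decreasing in $|z|$, then $W\ge w(n,m)$.*

*Proof.* With $k=\min\{n,m\}$, we have $w(n,m)=\max\{m,n+k\}$. Approximate $(f_k,0)$, keep the first $k$ outputs, and apply Proposition 5.1. It remains to show that $W\ge m$, for which we use the usual range argument, cf. [5].

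Choose $f\in E(\mathbb C^n;\mathbb C^m)$ of the form $z_1\,g(|z_1|)$ with $f(je_1)=e_j$ for $j=1,\dots,m$. If $W<m$, then the range of a network is orthogonal to some unit vector $\xi$. Some coordinate satisfies $|\xi_j|\ge m^{-1/2}$, so the error at $je_1$ is at least $m^{-1/2}$. $\square$

Theorems 4.3(i) and 5.2 together prove Theorem 1.1.

The target $f_n$ is much easier for networks that may break the symmetry internally.

**Corollary 5.3.** *Let $\varrho$ be as in Theorem 1.1 and not polyharmonic, for instance the modReLU. The map $f_n(z)=\beta(\|z\|)z$ is a locally uniform limit of bias-free networks of width $W$ if and only if $W\ge2n$. It is a locally uniform limit of networks with biases of width $n+3$.*

*Proof.* The first statement follows from Theorem 4.3(i) and Proposition 5.1.

For the second, note that one neuron approximates the identity, by the proof of Proposition 3.1. Shallow networks with biases and a continuous non-polyharmonic activation function approximate every continuous function locally uniformly [16, Theorem 1.3].

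We use the register model of [8, 13], with $n$ input registers, two further registers and one computation neuron. It evaluates a shallow network by adding one summand per layer to a register. Accumulate $\beta(\|z\|)$ in the first further register. Then, for $j=1,\dots,n$, accumulate the product of this value and $z_j$ in the second further register, overwrite $z_j$ by the result, and reset the second register to zero. Each of these $n+1$ stages can be approximated locally uniformly, and hence so can their composition. $\square$

**Remark 5.4.** Monotonicity cannot be dropped from Theorem 1.1. Let $(g_j)$ be a dense sequence in $E(\mathbb C;\mathbb C)$ of functions with compact support in $\mathbb C\setminus\{0\}$, and put
$$\varrho(z)=\frac{z}{1+|z|}+\sum_jb_j\,g_j(z/a_j).$$
Choose $b_j\ge j\,(1+\sum_{i<j}b_i\sup|g_i|)$. Choose $a_j$ so large that the $j$th summand vanishes for $|z|\le j+\sum_{i<j}ia_i$. Then $\varrho$ satisfies (1.2), and $|\varrho(a_jz)/b_j-g_j(z)|\le1/j$ for $|z|\le j$. So for $n=m=1$, the width $1=w(1,1)-1$ suffices.

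**Remark 5.5.** Monotonicity and non-linearity alone do not imply universality. For $\varrho(z)=z|z|^2$, every bias-free network is positively homogeneous of positive degree. Hence $\|\Phi(z)\|\le\|\Phi(2z)\|$, and $f_1$ cannot be approximated at any width. With biases, this activation function is universal by [8, Theorem 1.1].

## Appendix A Two computations

**Lemma A.1.** *The field $v$ in (3.2) is a positive multiple of $T_{A,r^s}=\|z\|^s(X_A-csY_A)$.*

*Proof.* Both fields are positively homogeneous of degree $s+1$, and both transform in the same way under $(z,A)\mapsto(Uz,UAU^{-1})$ for unitary $U$. So it suffices to compare them at $z=e_1$, with a factor independent of $A$. We have
$$v_j(e_1)=\int_\Sigma\Big(\sum_qA_{jq}\xi_q-\sum_{p,q}A_{pq}\xi_q\overline{\xi_p}\,\xi_j\Big)\overline{\xi_1}\,|\xi_1|^s\,d\mu .$$

Put $I_p=\int|\xi_1|^{s+2}|\xi_p|^2\,d\mu$, so that $I_2=\dots=I_W=:I>0$. The vector $(|\xi_p|^2)_p$ is uniformly distributed on the standard simplex. Dirichlet's integral therefore gives
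$$\frac{I_1}{I}=\frac{\Gamma(3+s/2)}{\Gamma(2+s/2)}=2+\frac s2,\qquad \int|\xi_1|^{s+2}\,d\mu=\sum_pI_p=\Big(W+1+\frac s2\Big)I .$$

Only terms that are invariant under separate rotations of the coordinates contribute to $v_j(e_1)$. For $j\ne1$, this yields $v_j(e_1)=(W+\frac s2)IA_{j1}$. For $j=1$, using $\operatorname{tr}A=0$, it yields
$$v_1(e_1)=\Big(W+1+\frac s2\Big)IA_{11}-\sum_pA_{pp}I_p=WIA_{11}.$$
Hence $v(e_1)=(W+\frac s2)I\,(Ae_1-csA_{11}e_1)$. $\square$

The second statement below is a non-holomorphic variant of Andersén's lemma [2].

**Lemma A.2.** *Let $W\ge2$, and let $\ell$ range over the linear functionals on $\mathbb C^W$. The polynomials $\ell^p\bar\ell^q$ span $\mathcal P_{p,q}$. The fields $|\ell|^{2k}\ell\,u$ with $\ell(u)=0$ span the kernel of $\operatorname{div}_{\mathbb C}$ on $(\mathcal P_{k+1,k})^W$.*

*Proof.* Write $\ell(z)=\sum_j\ell_jz_j$. To a linear functional $\Lambda$ on $\mathcal P_{p,q}$, assign the function $\ell\mapsto\Lambda(\ell^p\bar\ell^q)$. By the multinomial theorem, this is an isomorphism onto the polynomials of bidegree $(p,q)$ in $(\ell_1,\dots,\ell_W)$. Its injectivity gives the first statement.

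Next, we have
$$\operatorname{div}_{\mathbb C}(|\ell|^{2k}\ell\,u)=(k+1)\,\ell(u)\,|\ell|^{2k},$$
so the given fields lie in the kernel. Let $\Lambda$ be a linear functional on $(\mathcal P_{k+1,k})^W$ that vanishes on them, and put $P_j(\ell)=\Lambda(|\ell|^{2k}\ell\,e_j)$.

The choice $u=\ell_ie_j-\ell_je_i$ gives $\ell_iP_j=\ell_jP_i$. This is an identity of polynomials in the independent variables $\ell_j,\overline{\ell_j}$. Since $W\ge2$, it implies $P_j=\ell_jP$ for a single polynomial $P$ of bidegree $(k,k)$.

By the first paragraph, $P(\ell)=\Lambda'(|\ell|^{2k})$ for a linear functional $\Lambda'$ on $\mathcal P_{k,k}$. Then $(k+1)\Lambda$ and $\Lambda'\circ\operatorname{div}_{\mathbb C}$ agree on the fields $|\ell|^{2k}\ell\,e_j$, which span the whole space. So $\Lambda$ vanishes on the kernel. $\square$
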